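# Sharp Local Bias Bounds for Constrained Particle Filters, Uniform in Time and Dimension, under a Transport Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—A particle filter that forces every particle into a constraint set stays biased as the number of particles tends to infinity. Amor, Bouaynaya, Shterenberg and Chebbi bounded this bias by the mass removed at each step, times a constant that grows exponentially in time. Their bound is void over long horizons, and also when many components are constrained, since almost all the mass may then be removed. This paper considers models with bounded local interactions on a graph of polynomial growth of order $D$, whose conditional path posteriors satisfy Talagrand's transport inequality uniformly. The signal may be unstable. Each component is confined to an arbitrary set of true posterior mass at least $1-\eta$. We show that the bias of each component is $O(\eta(\log\log(1/\eta))^{D+1})$ in total variation and $O(\eta\sqrt{\log(1/\eta)})$ for the mean, uniformly in time and dimension. This holds for every observation record if the mass is that of the smoother. It holds on average over model-generated data if the mass is that of the filter, the dynamics are Lipschitz and the state noise satisfies a Poincaré inequality. Both rates are optimal in this class.**

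***Index Terms*—Constrained particle filter; high dimension; time-uniform error; transport inequality.**

## I. Introduction

Power grids, sensor networks and discretized physical fields have states with many components, each with its own admissible range. A simple way to make a particle filter respect these ranges is to restrict all particles to them. This is known as pointwise density truncation (PoDeT) [1]. The ordinary particle filter converges to the optimal filter as the number of particles grows [2], whereas PoDeT retains a bias.

Amor *et al.* [1, Theorem 1] bounded this bias for Feller transitions and continuous likelihoods bounded above and away from zero. If each truncation removes mass at most $\eta$, the limiting error on a bounded continuous function $\varphi$ is at most $\eta C_t\|\varphi\|$. Their induction gives a constant $C_t$ exponential in $t$. Moreover, $\eta$ is the mass outside the *whole* constraint set. With $d$ independent components, each violating its constraint with probability $10^{-3}$, this mass is $1-0.999^d$, which tends to one.

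Time-uniform bounds are known for related schemes. Truncated likelihoods were studied in [3], [4]. Crisan, López-Yela and Míguez [5] obtained uniform approximations by also modifying the transition kernel. Erdogan, Lord and Míguez [6], [7] renormalize the kernel on the constraint set. They prove a uniform error $O((1-\varepsilon)/\varepsilon)$ when every transition from one constraint set lands in the next with probability at least $\varepsilon$. Besides conditions on the likelihood, they assume that the filter forgets in total variation uniformly over initial laws, which excludes a Gaussian random walk observed in Gaussian noise. A perturbation theory for Feynman–Kac models is developed in [8]. These bounds concern the law of the whole state, and that law cannot be accurate once most of its mass has been removed.

Dimension-free bounds for marginals exist for other kinds of error. Rebeschini and van Handel [9] treat block particle filters under strong mixing, and Lacker and Zhou [10] treat Langevin discretization. The closest result is that of Cui, Liu and Tong [11]. They bound marginal Wasserstein errors in log-concave graphical models by differences of log-density gradients, which a hard constraint does not possess. For independent variables, the effect of excluding many rare events is described by the distributional form of the Lovász local lemma [12].

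Here we require only that each *single* constraint has small violation probability $\eta$ under the true posterior. For local models satisfying a uniform transport inequality, Theorem 1 bounds the bias of PoDeT on any fixed group of components, independently of time and dimension. The sets may be nonconvex and data dependent, the signal need not be ergodic, and the likelihood need not be bounded below. The theorem also covers the posterior mean. Theorem 2 shows that its rates are exact, including the power of the iterated logarithm. Proposition 1 shows that the true posterior cannot be replaced in the hypothesis by the filter's own approximation.

Our assumptions neither contain nor are contained in those of [1], under which no time-uniform bound is possible. As in [1], we study the limit of infinitely many particles, and we do not bound the number of particles needed to approach it.

## II. Constrained Particle Filtering

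### A. State-Space Model on a Graph

Let $V$ be a finite graph in which every ball of radius $r$ has at most $c_0(1+r)^D$ sites. The state is $x_t=(x_t^j)_{j\in V}$ with $x_t^j\in\mathbb R^k$, and

$$x_t=f(x_{t-1})+u_t,\qquad y_t=h(x_t)+w_t. \tag{1}$$

The initial state and the two i.i.d. noise sequences are independent. A model without spatial structure is the case $|V|=1$, $D=0$, with $k$ arbitrary.

The initial density $p_0$, the transition density $K$ and the likelihood $g$ are positive and $C^2$ in the state variables, and $g(y|\cdot)$ is bounded for each $y$. The posterior $\mu_t$ of the path $x_{0:t}$ given $y_{1:t}$ has density proportional to $e^{-U_t}$, where

$$U_t=-\log p_0(x_0)-\sum_{s=1}^t\big[\log K(x_s|x_{s-1})+\log g(y_s|x_s)\big]. \tag{2}$$

The optimal filter $\nu_t$ is the marginal of $\mu_t$ at time $t$. Thus $\nu_t=a_t\circ b_t(\nu_{t-1})$, where $b_t$ applies $K$, and $a_t$ multiplies by $g(y_t|\cdot)$ and normalizes. We write $(\lambda,\varphi)=\int\varphi\,d\lambda$. All vector norms are Euclidean, and $\|\varphi\|=\sup|\varphi|$.

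### B. The Constrained Filter

Component $j$ is constrained at time $t\ge1$ to a Borel set $I_t^j\subset\mathbb R^k$ of positive Lebesgue measure, which may depend measurably on $y_{1:t}$. Let $T_t$ condition a measure on $\prod_jI_t^j$. Let $c^N$ replace a measure by the empirical measure of $N$ independent samples from it. Following [1], the particle filter is

$$\hat\nu_t^N=c^N\circ T_t\circ a_t\circ c^N\circ T_t\circ b_t(\hat\nu_{t-1}^N),\qquad \hat\nu_0^N=c^N(\nu_0). \tag{3}$$

Define $\hat\nu_t$ by the same recursion without $c^N$. By induction, $\hat\nu_t$ is the time-$t$ marginal of

$$\hat\mu_t=\mu_t\big(\,\cdot\mid x_s^j\in I_s^j\text{ for all }1\le s\le t,\ j\in V\big). \tag{4}$$

For nonempty $J\subset V$, and test functions depending only on $(x^j)_{j\in J}$, put

$$\mathcal E_t(J)=\sup_{0\le\varphi\le1}|(\hat\nu_t-\nu_t,\varphi)|,\qquad \mathcal W_t(J)=\sup_{\mathrm{Lip}(\varphi)\le1}|(\hat\nu_t-\nu_t,\varphi)|.$$

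These are the total variation and 1-Wasserstein distances between the marginals on $J$. The second bounds the error of the mean.

### C. Assumptions

Let $\Gamma=\{0,\dots,t\}\times V$. Distinct nodes $(s,j)$ and $(s',j')$ are adjacent if $|s-s'|\le1$ and $j,j'$ are equal or adjacent. The degrees of $\Gamma$ are at most $\Delta=\lceil3\cdot2^Dc_0\rceil$. For $A\subset\Gamma$, let $\partial A$ be the set of nodes outside $A$ that are adjacent to $A$. Let $\mu_A^x$ be the conditional law of the coordinates in $A$, with density proportional to $e^{-U_t(\cdot,x_{A^c})}$.

Denote the 2-Wasserstein distance by $W_2$ and relative entropy by $\mathrm{KL}$. A law $\lambda$ satisfies Talagrand's inequality $\mathrm T_2(\alpha)$ if it has a finite second moment and

$$W_2^2(\lambda',\lambda)\le\tfrac2\alpha\,\mathrm{KL}(\lambda'\|\lambda)\quad\text{for all }\lambda'.$$

It has Poincaré constant $c$ if $\mathrm{Var}_\lambda\psi\le c\,(\lambda,|\nabla\psi|^2)$ for all Lipschitz $\psi$. The following conditions refer to all $t\ge0$ and all records, with fixed positive constants.

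- **(A1)** For distinct nodes $v,v'$, the matrix $\nabla_v\nabla_{v'}U_t$ vanishes unless they are adjacent, and has operator norm at most $\beta_0$ if they are.
- **(A2)** Every $\mu_A^x$ is well defined and satisfies $\mathrm T_2(\alpha)$.
- **(A3)** The map $f$ is $L_f$-Lipschitz, and the law of $u_t$ has Poincaré constant $c_u$.

We assume (A1) and (A2) throughout, and (A3) only where stated. Section IV verifies them for three families of models.

We use the following standard facts [13], [14]. If $\nabla^2U\succeq\alpha\,\mathrm{Id}$, the law with density proportional to $e^{-U}$ satisfies $\mathrm T_2(\alpha)$. The inequality $\mathrm T_2(\alpha)$ gives Poincaré constant $1/\alpha$. A product of two laws has the larger of their Poincaré constants. Under a law with Poincaré constant $c$, every $M$-Lipschitz $\psi$ satisfies

$$P(\psi-E\psi\ge z)\le3e^{-z/(M\sqrt c)},\qquad z\ge0. \tag{5}$$

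The first lemma is the usual consistency argument [2].

**Lemma 1.** *Fix $t$ and the record. For every bounded Borel $\varphi$, $(\hat\nu_t^N,\varphi)\to(\hat\nu_t,\varphi)$ almost surely. Under (A3), this holds for every Borel $\varphi$ of polynomial growth.*

*Proof.* Let $\mathcal F$ be the class of functions in question. It is stable under fourth powers, under multiplication by bounded functions and under $K$, and its members are $\nu_0$-integrable. For polynomial growth this follows from (A3) and (5).

Suppose that $(\lambda^N,\varphi)\to(\lambda,\varphi)$ almost surely for each $\varphi\in\mathcal F$. The maps $b_t,T_t,a_t$ in (3) preserve this property, since the limiting normalizers are positive. For $c^N$, the conditional fourth moment of $(c^N(\lambda^N)-\lambda^N,\varphi)$ is at most $48(\lambda^N,\varphi^4)/N^2$. Apply the Borel–Cantelli lemma on the events $\{(\lambda^N,\varphi^4)\le M\}$, $M\in\mathbb N$. As $(\lambda^N,\varphi^4)$ is almost surely bounded, $c^N$ preserves the property too. Induction on $t$ finishes the proof. □

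## III. Optimality Properties

### A. Error Bounds of Truncated Measures

Fix $t$ and the record, and write $\mu=\mu_t$, $\hat\mu=\hat\mu_t$. Put

$$\beta=\Delta\beta_0,\qquad\kappa=\frac\beta\alpha,\qquad\gamma=\frac\beta{\sqrt\alpha},\qquad\theta=\frac{10\kappa^2}{1+10\kappa^2}.$$

For $v=(s,j)$ let $I_v=I_s^j$, with $I_v=\mathbb R^k$ if $s=0$. Define

$$S_A=\{x_v\in I_v\text{ for all }v\in A\},\qquad L_A(x)=-\log\mu_A^x(S_A).$$

We write $S_v,L_v$ when $A=\{v\}$. Under $\hat\mu$, the conditional law of $x_A$ given the other coordinates is $\hat\mu_A^x=\mu_A^x(\cdot|S_A)$. Its relative entropy with respect to $\mu_A^x$ is $L_A(x)$, so

$$W_2^2(\hat\mu_A^x,\mu_A^x)\le\tfrac2\alpha L_A(x). \tag{6}$$

We never need a transport inequality for a constrained law. This is why the sets can be arbitrary. We begin with the dependence on the boundary values; estimates like (7) are familiar from the theory of spin systems [15], [16].

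**Lemma 2.** *Let $A\subset\Gamma$ and $\delta=|x_{\partial A}-x'_{\partial A}|$. Then*

$$W_2(\mu_A^x,\mu_A^{x'})\le\kappa\delta,\qquad\sup_E|\mu_A^x(E)-\mu_A^{x'}(E)|\le\gamma\delta/2, \tag{7}$$

$$\big|\sqrt{L_A(x)}-\sqrt{L_A(x')}\big|\le\gamma\delta. \tag{8}$$

*Consequently, for any two laws $\lambda,\lambda'$ of $x_{\partial A}$,*

$$(\lambda,L_A)\le2(\lambda',L_A)+2\gamma^2W_2^2(\lambda,\lambda'). \tag{9}$$

*Proof.* Up to a constant, $\log(d\mu_A^x/d\mu_A^{x'})$ equals $H(z)=U_t(z,x'_{A^c})-U_t(z,x_{A^c})$. By (A1) and Schur's test, $\nabla_A\nabla_{A^c}U_t$ has norm at most $\beta$, and its columns outside $\partial A$ vanish. Hence $H$ is $\beta\delta$-Lipschitz. With $W=W_2(\mu_A^x,\mu_A^{x'})$, (A2) gives

$$\alpha W^2\le\mathrm{KL}(\mu_A^x\|\mu_A^{x'})+\mathrm{KL}(\mu_A^{x'}\|\mu_A^x)=(\mu_A^x-\mu_A^{x'},H)\le\beta\delta W.$$

Thus $W\le\kappa\delta$, and the two entropies sum to at most $\gamma^2\delta^2$. Pinsker's inequality, applied to each, completes (7).

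Any law carried by $S_A$ has entropy at least $L_A(x)$ relative to $\mu_A^x$. Using (6), we obtain

$$\begin{aligned}L_A(x)&\le\mathrm{KL}(\hat\mu_A^{x'}\|\mu_A^x)\\&=L_A(x')+\mathrm{KL}(\mu_A^{x'}\|\mu_A^x)-(\hat\mu_A^{x'}-\mu_A^{x'},H)\\&\le L_A(x')+\gamma^2\delta^2+\gamma\delta\sqrt{2L_A(x')}\le\big(\sqrt{L_A(x')}+\gamma\delta\big)^2.\end{aligned}$$

Symmetry gives (8). It follows that $L_A(x)\le2L_A(x')+2\gamma^2\delta^2$, and integration against an optimal coupling gives (9). □

The next lemma replaces the union bound, and stays useful when $\mu(S_A)$ is tiny. For Gaussian laws it is related to the reverse Hölder inequalities of [17].

**Lemma 3.** *For every $A\subset\Gamma$ and $v\in\Gamma$,*

$$(\mu,L_A)\le2(1+4\kappa^2)^\Delta\sum_{v'\in A}(\mu,L_{v'}), \tag{10}$$

$$(\mu,L_v)\le(2+4\kappa^2)\log\frac1{\mu(S_v)}. \tag{11}$$

*Proof.* Partition $A$ into sets $A_1,\dots,A_{\Delta+1}$, none containing two adjacent nodes. By (A1), each $\mu_{A_i}^x$ is a product measure, so $L_{A_i}=\sum_{v'\in A_i}L_{v'}$.

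Fix $x_{A^c}$. Let $\lambda_0=\mu_A^x$, and let $\lambda_i$ be $\lambda_0$ conditioned on $S_{A_1\cup\dots\cup A_i}$. Put

$$\ell_i=\mathrm{KL}(\lambda_i\|\lambda_0)=-\log\lambda_0(S_{A_1\cup\dots\cup A_i}).$$

The constraints defining $\lambda_{i-1}$ do not involve $x_{A_i}$, so they leave its conditional law given the other coordinates unchanged. Jensen's inequality, (9) and (A2) give

$$\ell_i-\ell_{i-1}=-\log(\lambda_{i-1},e^{-L_{A_i}})\le(\lambda_{i-1},L_{A_i})\le2(\lambda_0,L_{A_i})+4\kappa^2\ell_{i-1}.$$

Since $\ell_0=0$ and $\ell_{\Delta+1}=L_A(x)$, we get

$$L_A(x)\le2(1+4\kappa^2)^\Delta\sum_{v'\in A}(\mu_A^x,L_{v'}).$$

Integration against $\mu$ proves (10).

For (11), let $q=e^{-L_v}$, $p=(\mu,q)=\mu(S_v)$ and $\lambda=\mu(\cdot|S_v)$. By concavity,

$$(\lambda,L_v)=p^{-1}\big(\mu,q\log(1/q)\big)\le\log(1/p).$$

Also $W_2^2(\lambda,\mu)\le(2/\alpha)\log(1/p)$. Now apply (9). □

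Fix $J$, and let $B_r$ be the set of nodes within distance $r$ of $\{t\}\times J$. Then $\partial B_r=B_{r+1}\setminus B_r$, which is empty for large $r$, and

$$|B_r|\le c_0|J|(1+r)^{D+1}. \tag{12}$$

Put $\varepsilon_r=(\mu,L_{B_r})$ and $\hat\varepsilon_r=(\hat\mu,L_{B_r})$. The main step is to bound $\hat\varepsilon_r$, although $\hat\mu$ and $\mu$ may be almost singular. We adapt Widman's hole-filling device [18] to the transport cost.

**Lemma 4.** *For every $r\ge0$, $\ \hat\varepsilon_r\le2\sum_{i\ge0}\theta^i\varepsilon_{r+i}$.*

*Proof.* Let $d_r$ and $z_r$ be the squared $W_2$ distances between the marginals of $\hat\mu$ and $\mu$ on $B_r$ and on $\partial B_r$, respectively. A coupling on $B_{r+1}$ restricts to a coupling on each of these two sets, and the costs add. Therefore

$$d_r+z_r\le d_{r+1}. \tag{13}$$

By (9),

$$\hat\varepsilon_r\le2\varepsilon_r+2\gamma^2z_r. \tag{14}$$

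Let $(\xi,\xi')$ be an optimal coupling of the two marginals on $\partial B_r$. The marginals on $B_r$ are the mixtures $E\hat\mu_{B_r}^\xi$ and $E\mu_{B_r}^{\xi'}$. Convexity of $W_2^2$ and the triangle inequality, with (6), (7) and (14), give

$$d_r\le E\,W_2^2(\hat\mu_{B_r}^\xi,\mu_{B_r}^{\xi'})\le\tfrac4\alpha\hat\varepsilon_r+2\kappa^2z_r\le\tfrac8\alpha\varepsilon_r+10\kappa^2z_r.$$

Inserting (13) yields $d_r\le\theta d_{r+1}+\frac8\alpha(1-\theta)\varepsilon_r$. The sequence $d_r$ is finite and eventually constant, so iteration gives

$$z_r\le d_{r+1}\le\tfrac8\alpha(1-\theta)\sum_{i\ge0}\theta^i\varepsilon_{r+1+i}.$$

Substitute this in (14) and use $16\kappa^2(1-\theta)\le2\theta$. □

The same argument shows that boundary values have exponentially decaying influence. This parallels the passage from uniform logarithmic Sobolev inequalities to spatial mixing in [19].

**Lemma 5.** *If $0\le i\le r$ and $F$ is a 1-Lipschitz function of $x_{B_i}$, then $x\mapsto(\mu_{B_r}^x,F)$ is $\kappa\theta^{(r-i)/2}$-Lipschitz.*

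*Proof.* Define $d_i,z_i$ as above, but for the laws $\mu_{B_r}^x$ and $\mu_{B_r}^{x'}$. For $i<r$, these laws have the same conditional kernel on $B_i$. Convexity, (7) and (13) give $d_i\le\kappa^2z_i\le\kappa^2(d_{i+1}-d_i)$, and hence $d_i\le\theta d_{i+1}$. Finally, $d_r\le\kappa^2|x-x'|^2$ by (7), and the two integrals of $F$ differ by at most $\sqrt{d_i}$. □

Inequality (6) alone would lead to an error of order $\sqrt\eta$. To do better, we apply the transport inequality to the removed mass. From now on,

$$0<\eta\le1/16,\qquad\Lambda=\sqrt{\log(1/\eta)}.$$

**Lemma 6.** *Let $\lambda$ satisfy $\mathrm T_2(\alpha)$, let $\lambda(S)=e^{-\ell}>0$, and let $F$ be 1-Lipschitz. Then*

$$|(\lambda(\cdot|S)-\lambda,F)|\le3\alpha^{-1/2}\Lambda(\ell+\eta).$$

*Proof.* The case $\ell=0$ is trivial. If $\ell\ge\log2$, the left side is at most $\sqrt{2\ell/\alpha}\le2\ell/\sqrt\alpha$. Otherwise let $p=\lambda(S^c)\le\min(\ell,1/2)$. The left side equals

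$$\frac p{1-p}\,|(\lambda(\cdot|S^c)-\lambda,F)|\le2p\sqrt{\tfrac2\alpha\log\tfrac1p}.$$

The function $p\sqrt{\log(1/p)}$ increases on $(0,\eta]$ and is at most $p\Lambda$ for $p\ge\eta$. It is therefore at most $\Lambda\max(p,\eta)$. □

### B. Upper Bound for the Constrained Filter

Inequality (11) involves smoothing probabilities. For data drawn from the model, filtering probabilities suffice. For $v=(s,j)$, put

$$\rho_v=-\log\nu_s(x^j\in I_s^j).$$

**Lemma 7.** *Assume (A3), and let $(X,Y)$ be generated by (1). For $v=(s,j)$ with $1\le s\le t$,*

$$E(\mu_t,L_v)\le C\,E[\rho_v+\rho_v^2],$$

*where $C$ depends only on $\alpha,\beta,L_f,c_u$.*

*Proof.* For $s=t$, use (11). Let $s<t$. By (2), $L_v$ depends only on $x_{0:s+1}$ and $y_{1:s}$. Also $E(\mu_t,L_v)=EL_v(X)$.

We work conditionally on $Y_{1:s}$. The pair $(X_{0:s},u_{s+1})$ has a product law with Poincaré constant $c=\max(1/\alpha,c_u)$. By (1) and (8), $\psi=\sqrt{L_v(X)}$ is an $M$-Lipschitz function of this pair, where $M=\gamma(1+L_f)$. Since $I_v$ is determined by $Y_{1:s}$, the tower property gives

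$$p:=Ee^{-\psi^2}=e^{-\rho_v}.$$

Suppose first that $p\ge3/4$. By Markov's inequality, the event $G=\{\psi^2>\log2\}$ has probability at most $2(1-p)\le1/2$. Let $\chi=(\psi-\sqrt{\log2})_+$. Both $\chi$ and its gradient vanish almost everywhere outside $G$. By Cauchy–Schwarz, $(E\chi)^2\le\frac12E\chi^2$, so

$$E\chi^2\le2\,\mathrm{Var}\,\chi\le2cM^2P(G)\le4cM^2(1-p).$$

Moreover, $\psi^2\le2\min(\psi^2,\log2)+2\chi^2$ and $\min(\psi^2,\log2)\le2(1-e^{-\psi^2})$. Thus

$$E\psi^2\le(4+8cM^2)(1-p)\le(4+8cM^2)\rho_v.$$

Suppose now that $p<3/4$. The event $\{e^{-\psi^2}\ge p/2\}$ has probability at least $p/2$. Applying (5) to $-\psi$ gives

$$E\psi\le\sqrt{\log(2/p)}+M\sqrt c\,\log(6/p).$$

Since $\mathrm{Var}\,\psi\le cM^2$ and $\rho_v\ge\log(4/3)$, we get $E\psi^2\le C\rho_v^2$. Averaging over $Y_{1:s}$ finishes the proof. □

**Theorem 1.** *Assume (A1) and (A2). Let $t\ge1$, $J\subset V$ and $0<\eta\le1/16$.*

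*(a) For every record such that $\mu_t(x_s^j\in I_s^j)\ge1-\eta$ for all $1\le s\le t$ and $j\in V$,*

$$\mathcal E_t(J)\le C\,|J|\,\eta\,\Big(\log\log\frac1\eta\Big)^{D+1}, \tag{15}$$

$$\mathcal W_t(J)\le C\,|J|\,\eta\,\sqrt{\log\frac1\eta}. \tag{16}$$

*(b) Assume also (A3), and let the observations be generated by (1). Suppose that, for all $v=(s,j)$ with $1\le s\le t$,*

$$\nu_s(x^j\in I_s^j)\ge1-\eta\quad\text{almost surely},$$

*or more generally that $E[\rho_v+\rho_v^2]\le3\eta$. Then (15) and (16) hold for $E\,\mathcal E_t(J)$ and $E\,\mathcal W_t(J)$.*

*The constant $C$ depends only on $\alpha,\beta_0,c_0,D$, and in (b) on $L_f,c_u$. It does not depend on $t$, $|V|$, $k$ or the constraint sets.*

*Proof.* In case (a), (11) gives $(\mu,L_v)\le C\eta$ for every node. By (10), (12) and Lemma 4,

$$\hat\varepsilon_r\le C|J|\eta\sum_{i\ge0}\theta^i(1+r+i)^{D+1}\le C'|J|\eta(1+r)^{D+1}. \tag{17}$$

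In case (b), the almost sure hypothesis gives $\rho_v\le2\eta$, and hence implies the moment hypothesis. Using Lemma 7 in place of (11), we obtain (17) for $E\hat\varepsilon_r$.

Let $\varphi$ be a function of $x_{B_0}$. Define $F_{-1}=\varphi$ and $F_r(x)=(\mu_{B_r}^x,\varphi)$ for $r\ge0$. For large $r$, $F_r$ is the constant $(\mu,\varphi)$. The function $F_{r-1}$ depends only on $x_{B_r}$, and $F_r(x)=(\mu_{B_r}^x,F_{r-1})$. Conditioning $\hat\mu$ on the coordinates outside $B_r$ gives

$$(\hat\mu,F_{r-1}-F_r)=\int(\hat\mu_{B_r}^x-\mu_{B_r}^x,F_{r-1})\,\hat\mu(dx).$$

By Lemma 6,

$$|(\hat\mu,F_{r-1}-F_r)|\le3\alpha^{-1/2}\Lambda\,\mathrm{Lip}(F_{r-1})\,(\hat\varepsilon_r+\eta). \tag{18}$$

If $\varphi$ is 1-Lipschitz, Lemma 5 gives $\mathrm{Lip}(F_r)\le\kappa\theta^{r/2}$ for $r\ge0$. Summing (18) yields

$$\mathcal W_t(J)\le C\Lambda\sum_{r\ge0}\theta^{r/2}(\hat\varepsilon_r+\eta). \tag{19}$$

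Next let $0\le\varphi\le1$. By (7), $F_0$ is a $(\gamma/2)$-Lipschitz function of $x_{B_1}$. Lemma 5 then gives $\mathrm{Lip}(F_r)\le\frac12\gamma\kappa\theta^{(r-1)/2}$ for $r\ge1$. Choose

$$R=\Big\lceil\frac{\log\log(1/\eta)}{\log(1/\theta)}\Big\rceil\ge1,$$

so that $\Lambda\theta^{R/2}\le1$. Conditioning on an event of probability $e^{-L}$ moves a law by $1-e^{-L}\le L$ in total variation. Hence

$$|(\hat\mu,\varphi-F_R)|\le\int|(\hat\mu_{B_R}^x-\mu_{B_R}^x,\varphi)|\,\hat\mu(dx)\le\hat\varepsilon_R.$$

Adding (18) for all $r>R$ yields

$$\mathcal E_t(J)\le\hat\varepsilon_R+C\sum_{i\ge1}\theta^{i/2}(\hat\varepsilon_{R+i}+\eta). \tag{20}$$

Insert (17) in (19) and (20), after taking expectations in case (b). This gives (16), and bounds (20) by $C|J|\eta(1+R)^{D+1}$. Since $\log\log(1/\eta)\ge1$, we have $1+R\le C\log\log(1/\eta)$, and (15) follows. □

By Lemma 1, part (a) takes the form of [1, Theorem 1]. For every bounded Borel $\varphi$ depending on the components in $J$, almost surely,

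$$\lim_{N\to\infty}|(\hat\nu_t^N-\nu_t,\varphi)|\le2C\,|J|\,\eta\,\Big(\log\log\frac1\eta\Big)^{D+1}\|\varphi\|. \tag{21}$$

In case (b), the expectation of this limit obeys the same bound. Under (A3), (16) likewise bounds the limiting error of the particle mean.

For a single constraint set in any dimension, take $|V|=1$. The factor that multiplies $\eta$ is then $C\log\log(1/\eta)$ at all times. For many constraints, their intersection may have arbitrarily small posterior mass. The error on the whole state is then large by [1, Theorem 2], yet each component remains accurate.

Some assumption beyond those of [1] is necessary. Take a static state, uniform on $[0,1]$, with a constant likelihood, and remove $[(s-1)\eta,s\eta)$ at time $s$. Each constraint has posterior mass $1-\eta$, but the error is $t\eta$ for all $t<1/\eta$.

### C. Lower Bounds

We now show that the logarithmic factors cannot be reduced. Let $D\ge0$ be an integer, $k=1$, and let $V=\{0,\dots,n\}^D$ with nearest-neighbor edges. For $D=0$ this is one site. Consider random walks measured at each site and across each edge $jj'$:

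$$x_t^j=x_{t-1}^j+u_t^j,\qquad y_t^j=x_t^j+w_t^j,\qquad y_t^{jj'}=x_t^j-x_t^{j'}+w_t^{jj'}. \tag{22}$$

All noises and initial coordinates are independent standard Gaussians.

Let $\Gamma'$ be the subgraph of $\Gamma$ formed by the edges $(s-1,j)\sim(s,j)$ and the edges of $V$ at times $s\ge1$. The Hessian $P_t$ of $U_t$ is the identity plus the Laplacian of $\Gamma'$. Thus (A1)–(A3) hold with $\alpha=\beta_0=L_f=c_u=1$ and $c_0=2^D$.

**Theorem 2.** *There are $c,\eta_0>0$, depending only on $D$, with the following property. For $\eta\le\eta_0$, model (22) admits half-lines $I_s^j$ with $\nu_s(x^j\in I_s^j)=1-\eta$ such that, whenever $n,t\ge\log\log(1/\eta)$,*

$$E\,\mathcal E_t(\{0\})\ge c\,\eta\Big(\log\log\frac1\eta\Big)^{D+1},\qquad(\nu_t-\hat\nu_t,x^0)\ge c\,\eta\sqrt{\log\frac1\eta}.$$

*The second inequality holds for every record. For each such $n,t$, both lower bounds also hold, without expectation, for a record and half-lines satisfying the hypothesis of Theorem 1(a).*

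*Proof.* Let $\tau=2D+3$. The matrix $Q=\mathrm{Id}-P_t/\tau$ has nonnegative entries and row sums $1-1/\tau$, and it equals $1/\tau$ on the edges of $\Gamma'$. The posterior covariance $\Sigma=P_t^{-1}=\tau^{-1}\sum_{i\ge0}Q^i$ therefore satisfies

$$\Sigma_{vv'}\ge\tau^{-1-\mathrm{dist}_{\Gamma'}(v,v')},\qquad\tau^{-1}\le\Sigma_{vv}\le1. \tag{23}$$

For $v=(s,j)$, let $m_v$ and $\sigma_v^2$ be the mean and variance of $x^j$ under $\nu_s$. The variance is deterministic and lies in $[1/\tau,1]$. Let $z$ be the upper $\eta$-quantile of the standard Gaussian, so that $z^2\sim2\log(1/\eta)$. Take

$$I_v=(-\infty,m_v+z\sigma_v].$$

The variables $Z_v=(X_v-m_v)/\sigma_v$ are jointly Gaussian and standard, and constraint $v$ fails exactly when $Z_v>z$.

Let $o=(t,0)$ and $R=\lfloor\log z/\log\tau\rfloor-1$. For small $\eta$, $1\le R<\min(n,t)$. The ball $B$ of radius $R$ about $o$ in $\Gamma'$ then has $\binom{R+D+1}{D+1}$ nodes, which is of order $(\log\log(1/\eta))^{D+1}$.

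We use the FKG inequality in the following form [20]. If a density satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, then increasing square-integrable functions are nonnegatively correlated. The condition holds for $\mu$, because the off-diagonal entries of $P_t$ are nonpositive. It is preserved by conditioning on any $S_A$.

The events $S_A$ are decreasing, while $G=\{x_o>m_o\}$ is increasing. Hence $\hat\mu(G)\le\mu(G|S_B)\le\mu(G)=\frac12$, and

$$\mathcal E_t(\{0\})\ge\mu(S_B)\big(\tfrac12-\mu(G|S_B)\big)=\tfrac12\mu(S_B^c)-\mu(G^c\cap S_B^c).$$

With $W=X_o-m_o$, taking expectations gives

$$E\,\mathcal E_t(\{0\})\ge\tfrac12P\Big(\bigcup_{v\in B}\{Z_v>z\}\Big)-\sum_{v\in B}P(W\le0,\ Z_v>z). \tag{24}$$

Since $W$ is independent of $Y_{1:t}$, (23) gives, for $v\in B$,

$$c_v:=\mathrm{Cov}(W,Z_v)=\Sigma_{ov}/\sigma_v\ge\tau^{-1-R}\ge1/z.$$

Write $W=c_vZ_v+W'$, where $W'$ is a centered Gaussian of variance at most one, independent of $Z_v$. Then

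$$P(W\le0,\ Z_v>z)\le\eta\,P(W'\le-1)\le0.16\,\eta.$$

Next take distinct $v,v'\in B$, with the time $s$ of $v$ at least that of $v'$. Given $Y_{1:s}$ and all other coordinates of $X_{0:s}$, the variable $Z_{v'}$ is known, while $Z_v$ has variance at least $1/\tau$. Their correlation is therefore at most $\varrho=\sqrt{1-1/\tau}$. For small $\eta$ and some $\epsilon=\epsilon(D)>0$,

$$P(Z_v>z,\ Z_{v'}>z)\le P(Z_v+Z_{v'}>2z)\le e^{-z^2/(1+\varrho)}\le\eta^{1+\epsilon}.$$

By Bonferroni's inequality, the right side of (24) is at least $|B|\eta(0.34-|B|\eta^\epsilon)$. This exceeds $|B|\eta/4$ for small $\eta$, which proves the first bound.

For the mean, FKG gives

$$(\hat\mu,x_o)\le(\mu(\cdot|S_o),x_o)=m_o-\frac{\sigma_o\,e^{-z^2/2}}{\sqrt{2\pi}\,(1-\eta)}\le m_o-\tau^{-1/2}z\eta,$$

where we used $z\eta\le e^{-z^2/2}/\sqrt{2\pi}$.

For the last assertion, take the zero record and $I_v=(-\infty,z\sqrt{\Sigma_{vv}}\,]$. Put $W=x_o$ and $Z_v=x_v/\sqrt{\Sigma_{vv}}$. Under $\mu$ these variables satisfy the same covariance and conditional variance bounds, so the argument applies with $\mu$ in place of $P$. □

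Theorem 1 measures the constraints by the true posterior, as does the discussion of well-localized densities in [1]. The truncation operator of [1] is instead defined through the mass of the measure it acts on. Over long horizons the distinction matters.

**Proposition 1.** *Consider the scalar model $x_t=4x_{t-1}+u_t$, $y_t=x_t+w_t$, with standard Gaussian noises and initial state. It satisfies (A1)–(A3). Let $m_t$ be the mean of $\lambda_t=a_t\circ b_t(\hat\nu_{t-1})$, and let $I_t=[m_t-z,m_t+z]$ with $z=\eta^{-1/2}$. Then $\lambda_t(I_t)\ge1-\eta$ for all $t$, but $E\,\mathcal E_t(V)\to1$ for model-generated data.*

*Proof.* The Hessian of $U_t$ is tridiagonal, with off-diagonal entries $-4$, and dominates the identity. This gives (A1) and (A2), and (A3) is clear.

Linear maps, convolution and restriction to intervals preserve log-concavity. By induction, the density of $\lambda_t$ is $e^{-x^2/2}$ times a log-concave function. Its variance is thus at most one, and Chebyshev's inequality gives $\lambda_t(I_t)\ge1-\eta$.

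For $t\ge2$, $\lambda_t$ is a mixture of the laws $\mathcal N(2x+y_t/2,\,1/2)$ over $x\in I_{t-1}$. Hence $e_t=m_t-X_t$ satisfies

$$|e_t-2e_{t-1}-\zeta_t|\le2z,\qquad\zeta_t=(w_t-u_t)/2.$$

Put $M=2z+2$. Consider the event that $\zeta_{t+1}e_t\ge0$, that $|\zeta_{t+1}|\ge M+2z$, and that $|\zeta_{t+1+i}|\le i$ for all $i\ge1$. Given the history up to time $t$, its probability is at least a positive constant independent of $t$. On this event, induction gives $|e_{t+1+i}|\ge M+i$ for all $i\ge0$.

By Lévy's zero–one law, $|e_t|\to\infty$ almost surely. Finally,

$$E\,\mathcal E_t(V)\ge E\,\nu_t(I_t^c)=P(|e_t|>z)\to1.\qquad\square$$

## IV. Examples

We verify (A1)–(A3) for three families, with constants that do not involve $t$ or $|V|$. In each, the graph is chosen so that sites entering the same component of the state equation, or the same sensor, are equal or adjacent.

*Detectable linear systems.* Let $f(x)=\mathsf Fx$ and $h(x)=\mathsf Hx$, with standard Gaussian noises and initial state. Conditions (A1) and (A3) hold with constants depending on $\|\mathsf F\|$ and $\|\mathsf H\|$. Suppose that some gain $\mathsf G$ satisfies $\sum_{i\ge0}\|(\mathsf F-\mathsf{GH})^i\|\le M$. Young's convolution inequality, applied to

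$$x_s=(\mathsf F-\mathsf{GH})x_{s-1}+(x_s-\mathsf Fx_{s-1})+\mathsf{GH}x_{s-1},$$

gives

$$|x_{0:t}|^2\le M^2\big(1+\|\mathsf G\|(1+\|\mathsf H\|)\big)^2\Big[|x_0|^2+\sum_{s=1}^t\big(|x_s-\mathsf Fx_{s-1}|^2+|\mathsf Hx_s|^2\big)\Big].$$

The bracket is the quadratic form of $\nabla^2U_t$. Thus $U_t$ is uniformly convex, and (A2) follows. The system may be unstable, strongly coupled and partially observed.

*Nonlinear dynamics.* Let $k=1$, and let the components of $f$ have uniformly bounded first and second derivatives. Let the coordinates of $u_t$ be independent with density proportional to $1/\cosh u$. This density is comparable to the two-sided exponential density, so (A3) holds [14]. The first two derivatives of $\log\cosh$ are bounded. Hence the transition terms in (2) have a Hessian of norm at most some $M$, independent of $t$ and $|V|$. Let $h(x)=x$, and let $x_0$ and $w_t$ be Gaussian with covariance $\sigma^2\mathrm{Id}$. Then (A1) holds, and (A2) holds with $\alpha=\sigma^{-2}-M$ whenever this is positive.

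*Multimodal likelihoods.* Let $f(x)=\mathsf Fx$, with standard Gaussian state noise and initial state. Let $g(y|x)=\prod_jg_j(y^j|x^j)$, where each factor is smooth and satisfies $\sup_xg_j\le M\inf_xg_j$ for all $y^j$. This is the likelihood condition of [1], imposed sensor by sensor. Conditions (A1) and (A3) hold as in the linear case.

Normalize the logarithmic Sobolev inequality $\mathrm{LSI}(\alpha)$ so that the standard Gaussian has $\alpha=1$. By the Holley–Stroock perturbation lemma [14], each single-node conditional law satisfies $\mathrm{LSI}(1/M)$. The criterion of Otto and Reznikoff [16, Theorem 1] shows that single-node $\mathrm{LSI}(\alpha_0)$ and (A1) imply $\mathrm{LSI}(\alpha_0-\Delta\beta_0)$ for the joint law, provided this constant is positive. It applies to each $\mu_A^x$. Since $\mathrm{LSI}(\alpha)$ implies $\mathrm T_2(\alpha)$ [13], (A2) holds when $\Delta\beta_0<1/M$, and in particular when $\|\mathsf F\|$ is small enough. The posterior need not be log-concave.

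## V. Conclusion

For local models with a uniform transport inequality, the bias of PoDeT on a component is controlled by the violation probabilities of the individual constraints, however many there are and however long the filter runs (Theorem 1). The worst-case orders are $\eta(\log\log(1/\eta))^{D+1}$ in total variation and $\eta\sqrt{\log(1/\eta)}$ for the mean (Theorem 2). These probabilities must refer to the true posterior, since a filter that sets its constraints from its own output can lose the signal entirely (Proposition 1). Two questions are left open: constraints that couple different sites, and finite-particle bounds for a localized implementation such as that of [9].
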